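# Convex bodies on which Hausdorff approximation methods create a bounded number of facets per iteration

Claude

*Autonomous unpublished manuscript*

**Abstract** Hausdorff methods, including the Estimation Refinement (ER) method, approximate a convex body by adding one boundary point at a time to an inscribed polytope. They are known to create a bounded number of new facets per iteration if the boundary is twice continuously differentiable with positive curvature. We determine all bodies with this property in dimension $d\ge3$. The number of new facets is bounded in every Hausdorff sequence if and only if the Hilbert metric of the body is Gromov hyperbolic. On such a body, the numbers of vertices, facets and support function calculations of ER are within a constant factor of the size of the smallest polytope of the same accuracy. The factor depends on the body and the initial polytope. Every other body admits, for each $\gamma\in(0,1/2)$, a Hausdorff sequence with constant $\gamma$ in which the number of new facets is unbounded.

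**Keywords** Polyhedral approximation · Estimation refinement method · Hausdorff methods · Engulfing property · Hilbert geometry

## 1 Introduction

In convex multiobjective optimization, the ER method is used to approximate the feasible criterion set before its Pareto frontier is displayed, see Lotov et al. (2004). An iteration adds one point to the current polytope, and each new facet then requires one calculation of the support function, that is, one optimization problem. The number of new facets therefore measures the cost of an iteration.

ER belongs to the class of Hausdorff methods, see Kamenev (1992, 1994). Efremov and Kamenev (2009, 2011) bounded the number of facets gained per iteration of any such method on the class $\mathcal C^2$ of bodies with twice continuously differentiable boundary and positive principal curvatures. The ball was studied further by Kamenev (2015) and Efremov (2019). The bound of Efremov and Kamenev (2009) contains the ratio of the largest to the smallest curvature, so it gives nothing even for the body $\sum x_i^4\le1$. We ask: *for exactly which convex bodies is the cost of an iteration bounded in every Hausdorff method?*

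For $d\ge3$, the answer is the class of bodies whose Hilbert metric is Gromov hyperbolic. Benoist (2003) characterized this class by the quasisymmetric convexity of the boundary, and Colbois et al. (2008) by the areas of ideal triangles. It contains all bodies with real-analytic boundary and all $\ell_p$-balls with $1<p<\infty$. It omits some strictly convex bodies with $C^\infty$ boundary.

Hilbert geometry has appeared in polyhedral approximation before. Vernicos and Walsh (2021) related its volume growth to the complexity of best approximations, and Abdelkader and Mount (2024) used it for membership queries. Arya et al. (2022) constructed, for any body and a prescribed accuracy, a polytope whose total number of faces has the optimal worst-case order. Their points are placed so that each relevant cap contains few of them. We also count points in caps, but our points are chosen by an arbitrary Hausdorff method, and the main task is to prove the converse.

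Section 2 describes the methods and restates hyperbolicity as a property of caps. Section 3 proves the characterization and applies it to ER. Section 4 states what is left open.

## 2 Hausdorff methods and the caps of a convex body

### 2.1 Hausdorff methods and the ER method

Throughout, $d\ge3$ and $C\subset\mathbf R^d$ is a compact convex body with $B(r,o)\subset C\subset B(R,o)$, where $B(r,o)$ is the ball of radius $r>0$ centred at $o$. We write $\rho(x,P)$ for the distance from a point to a set, $\delta$ for the Hausdorff metric, and $g(u,C)$ for the support function. Let $\mathcal P(C)$ be the class of $d$-dimensional polytopes with vertices on $\partial C$. For a polytope $P$, let $m^t(P)$ and $m^f(P)$ be the numbers of its vertices and facets, and $U(P)$ the set of unit outer normals to its facets.

Let $P^0\in\mathcal P(C)$ and $P^{n+1}=\operatorname{conv}(P^n\cup\{p_n\})$ with $p_n\in\partial C$. Put $\delta_n:=\delta(P^n,C)$. This is an *$H(\gamma,C)$-sequence*, or a Hausdorff sequence with constant $\gamma\in(0,1]$, if
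$$\rho(p_n,P^n)\ge\gamma\delta_n\qquad\text{for all }n\ge0 .$$
The numbers $\delta_n$ do not increase. They tend to zero, since the points $p_n$ are at least $\gamma\lim\delta_n$ apart.

Let $\operatorname{ex}(x,P):=\max\{\langle u,x\rangle-g(u,P):u\in U(P)\}$. The ER method chooses $p_n$ to maximize $\operatorname{ex}(\cdot,P^n)$ over $C$, which requires the values $g(u,C)$ for $u\in U(P^n)$. Call a run of ER *relaxed* if $p_n\in\partial C$ need only achieve a fixed positive fraction of this maximum. If $B(r_0,o')\subset P^0$ and $C\subset B(R_0,o')$, then
$$(r_0/R_0)\,\rho(x,P^n)\le\operatorname{ex}(x,P^n)\le\rho(x,P^n),\qquad x\in C\setminus P^n .$$
For the left inequality, use a facet through which the segment $[o',x]$ leaves $P^n$. Thus ER is Hausdorff with $\gamma=r_0/R_0$, and the Hausdorff sequences are exactly the relaxed runs of ER.

We study the *number of new facets*
$$\nu(n):=|U(P^{n+1})\setminus U(P^n)| .$$
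It is an upper bound for the net increment $m^f(P^{n+1})-m^f(P^n)$, in terms of which Theorem 1 of Efremov and Kamenev (2009) is stated. The net increment does not itself measure the work. For $d=3$ and points in general position on a strictly convex surface, it equals 2 however many facets are rebuilt.

### 2.2 The engulfing property

For a unit vector $u$ and $t>0$, define the depth function and the cap
$$D(u,x):=g(u,C)-\langle u,x\rangle,\qquad K(u,t):=\{x\in C:D(u,x)\le t\}.$$
Note that $r\le D(u,o)\le R$. We say that $C$ has the *engulfing property* with constant $\theta\ge1$ if, for all unit vectors $u,v$ and all $t>0$,
$$K(u,t)\cap K(v,t)\ne\emptyset\quad\Longrightarrow\quad K(v,t)\subset K(u,\theta t).\tag{1}$$
Equivalently,
$$D(u,y)\le\theta\max\{D(u,x),D(v,x),D(v,y)\},\qquad x,y\in C.\tag{2}$$
If (1) holds for $t\le t_0$, then it holds for all $t$ with the constant $\max\{\theta,2R/t_0\}$. This property is familiar in harmonic analysis, see Bruna et al. (1988).

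For interior points $x,y$ of $C$, put $\mu(x,y):=\max_u D(u,x)/D(u,y)\ge1$. The Hilbert metric is
$$h(x,y)=\tfrac12\ln\bigl(\mu(x,y)\mu(y,x)\bigr),$$
and straight segments are geodesics for it. Let $(x|y):=\frac12\bigl(h(o,x)+h(o,y)-h(x,y)\bigr)$. The metric is *Gromov hyperbolic* if there is a $\Delta$ such that
$$(x|y)\ge\min\{(x|z),(z|y)\}-\Delta\qquad\text{for all }x,y,z.\tag{3}$$

The following is a variant of the criterion of Benoist (2003). We prove it directly in the form we need.

**Proposition 1** *The Hilbert metric of $C$ is Gromov hyperbolic if and only if $C$ has the engulfing property.*

*Proof* Let $\tau(x):=\min_uD(u,x)$. We have $1\le\mu(x,o)\le2R/r$ and $r\le\tau(x)\mu(o,x)\le R$. Hence, up to factors depending only on $C$,
$$e^{-2h(o,x)}\asymp\tau(x),\qquad e^{-4(x|y)}\asymp\tau(y)\mu(x,y)\cdot\tau(x)\mu(y,x).\tag{4}$$

Assume (2), and put $q(x,y):=\min_u\max\{D(u,x),D(u,y)\}$. Taking $u$ with $D(u,y)=\tau(y)$ shows that $q(x,y)\le\tau(y)\mu(x,y)$. By (2), $D(u,x)\le\theta\max\{D(u,y),q(x,y)\}$ for every $u$. Since $\tau(y)\le D(u,y)$ and $\tau(y)\le q(x,y)$, this gives $\tau(y)\mu(x,y)\le\theta q(x,y)$. By (4), therefore, $(x|y)=-\frac12\ln q(x,y)+O(1)$. Also (2) gives $q(x,y)\le\theta\max\{q(x,z),q(z,y)\}$, and (3) follows.

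Conversely, assume (3), and let $D(u,x),D(v,x),D(v,y)\le t$ with $0<t\le r/2$. Let $x',y'$ be the images of $x,y$ under the homothety with centre $o$ and ratio $1-t/r$. Then $\tau(x'),\tau(y')\ge t$. The three depths are now at most $(1+R/r)t$, while $D(u,y')\ge D(u,y)/2$.

By continuity, some $z\in[x',y']$ satisfies $(x'|z)=(z|y')$. The sum of these two numbers is $(x'|y')+h(o,z)$, so (3) yields $(x'|y')\ge h(o,z)-2\Delta$. As $\tau(z)\le D(v,z)=O(t)$, it follows from (4) that $\mu(y',x')=O(1)$. Hence $D(u,y)\le2\mu(y',x')D(u,x')=O(t)$. □

## 3 The number of new facets per iteration

### 3.1 Main results for the general case

**Theorem 1** *Let $C$ have the engulfing property with constant $\theta$, and let $\{P^n\}$ be an $H(\gamma,C)$-sequence. Put*
$$N:=m^t(P^0)+(1+\theta^2/\gamma)^d .$$
*Then each vertex of each $P^n$ lies in at most $N^{d-1}$ facets. In particular, $\nu(n)\le N^{d-1}$ for all $n$.*

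**Theorem 2** *Let $d\ge3$, and suppose that $C$ does not have the engulfing property. Then for every $\gamma\in(0,1/2)$ there is an $H(\gamma,C)$-sequence with $\limsup_{n\to\infty}\nu(n)=\infty$.*

Together with Proposition 1, these theorems answer our question.

**Corollary 1** *Fix $d\ge3$ and $\gamma_0\in(0,1/2)$. For a convex body $C\subset\mathbf R^d$, the following are equivalent:*

1. *In each Hausdorff sequence for $C$, the number of facets at a vertex is bounded.*
2. *In each Hausdorff sequence for $C$, $\nu(n)$ is bounded.*
3. *In each $H(\gamma_0,C)$-sequence, $\nu(n)$ is bounded.*
4. *$C$ has the engulfing property.*
5. *The Hilbert metric of $C$ is Gromov hyperbolic.*

### 3.2 Proof of Theorem 1

A polytope violates (2): let $u$ expose a vertex $x$, let $v$ be normal to a facet containing $x$, and let $y$ be another point of that facet. So $\delta_n>0$ for all $n$. The next lemma uses packing by homothetic copies, as in Danzer and Grünbaum (1962).

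**Lemma 1** *Under the assumptions of Theorem 1, a cap $K=K(v,A\delta_n)$ with $A\ge1$ contains at most $(1+\theta A/\gamma)^d$ of the points $p_0,\dots,p_{n-1}$.*

*Proof* Let $p_i,p_j\in K$ with $i<j<n$. Let $u$ be the unit vector directed to $p_j$ from its nearest point in $P^j$. Then
$$\langle u,p_j-p_i\rangle\ge\gamma\delta_j,\qquad D(u,p_j)\le g(u,C)-g(u,P^j)\le\delta_j .$$
The caps $K(u,A\delta_j)$ and $K(v,A\delta_j)\supset K$ both contain $p_j$. By (1), the width of $K$ in the direction $u$ is at most $\theta A\delta_j$.

For $0<\lambda<\gamma/(\gamma+\theta A)$, the sets $(1-\lambda)p_i+\lambda K$ and $(1-\lambda)p_j+\lambda K$ are therefore disjoint. All these sets lie in $K$, so comparing volumes shows that there are at most $\lambda^{-d}$ of them. □

*Proof of Theorem 1* Let $p$ be a vertex of $P^n$, and let $u$ be a unit outer normal to $C$ at $p$. A facet of $P^n$ with normal $v$ lies in $K(v,\delta_n)$. If it contains $p$, then by (1) it lies in $K(u,\theta\delta_n)$. By Lemma 1, this cap contains at most $N$ vertices of $P^n$. A facet through $p$ is determined by $p$ and $d-1$ of these vertices, which gives the first claim. The second follows because every facet of $P^{n+1}$ that misses $p_n$ is a facet of $P^n$. □

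### 3.3 Proof of Theorem 2

The plan is to insert $M$ points, one at each of $M$ scales, while keeping all other insertions away from them. A later point will then be adjacent to all $M$.

Fix $\gamma\in(0,1/2)$, and choose $\eta\in(0,1)$ with
$$\gamma(2+\eta)<1-\eta.\tag{5}$$
Call $p\in\partial C$ *admissible* for $P$ if $\rho(p,P)>\gamma\delta(P,C)$. An *extension* of $P$ is obtained by finitely many steps, possibly none, each adding a point admissible for the current polytope. Since the inequality is strict, the steps remain admissible if the added points are slightly displaced along $\partial C$.

We shall use the following consequence of $d\ge3$.

(E) *Every extreme point of the intersection of $C$ with at most two closed half-spaces lies on $\partial C$.*

Indeed, an interior point of $C$ is the midpoint of a short segment in $C$ parallel to both bounding hyperplanes.

**Lemma 2** *For each $x^*\in\partial C$ there are a unit outer normal $u^*$ at $x^*$ and an $\varepsilon\in(0,r)$ with the following property. Suppose that $u$ is a unit vector and*
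$$|u-u^*|<\varepsilon,\qquad0<s<\varepsilon,\qquad\{x\in C:D(u,x)<s\}\subset B(\varepsilon,x^*).\tag{6}$$
*Then every point of $C$ is within $(1+\eta)s$ of $\{x\in C:D(u,x)\ge s\}$.*

*Proof* Each unit outer normal $w$ at $x^*$ satisfies $\langle w,x^*-o\rangle\ge r$. The convex hull of these normals therefore misses the origin. Normalize its point of least norm to obtain $u^*$. Then $u^*$ is an outer normal, and $\langle u^*,w\rangle$ is bounded below by a positive constant for all such $w$.

Hence $-u^*$ is interior to the tangent cone at $x^*$, so $x^*-\sigma_0u^*\in\operatorname{int}C$ for some $\sigma_0>0$. For small $\varepsilon$, it follows that $x-\sigma u^*\in C$ whenever $x\in C\cap B(\varepsilon,x^*)$ and $0\le\sigma\le\sigma_0$. Decrease $\varepsilon$ so that (6) implies $(1+\eta)s\le\sigma_0$ and $\langle u,u^*\rangle\ge1/(1+\eta)$. Now take $\sigma=(1+\eta)s$. □

Once $x^*$ is chosen, we fix $u^*$ and $\varepsilon$ and call a pair $(u,s)$ satisfying (6) *regular*. Decreasing $s$ preserves regularity.

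**Lemma 3** *Let $(u,s)$ be regular, and let $D(u,\cdot)\ge s$ on $P\in\mathcal P(C)$. Let $v$ be a unit vector and $0<t\le\eta rs/(2R)$. Then $P$ has an extension $P'$ such that:*

- *each added point $x$ satisfies $x\ne x^*$, $D(u,x)>s$ and $D(v,x)>t$;*
- *every $z\in\partial C$ with $D(u,z)\le\eta s$ is admissible for $P'$.*

*Proof* Put $\lambda:=2t/r<1$ and
$$C':=\{x\in C: D(u,x)\ge(1-\lambda)s+\lambda r,\ D(v,x)\ge2t\}.$$
On $C'$ we have $D(u,\cdot)>s$ and $D(v,\cdot)>t$. The map $x\mapsto(1-\lambda)x+\lambda o$ sends $\{x\in C:D(u,x)\ge s\}$ into $C'$ and moves points of $C$ by at most $\lambda R\le\eta s$. By Lemma 2, $\delta(C',C)\le(1+2\eta)s$.

Suppose that the current polytope $Q$ satisfies $\gamma\delta(Q,C)\ge(1-\eta)s$. By (5),
$$\max_{x\in C'}\rho(x,Q)\ge\delta(Q,C)-(1+2\eta)s>\gamma\delta(Q,C).$$
The function $\rho(\cdot,Q)$ is convex, so by (E) the maximum is attained on $\partial C$. Add such a point, displacing it slightly if it equals $x^*$.

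The added points are more than $(1-\eta)s$ apart, so the process stops at some $P'$. For $z$ as in the statement, $\gamma\delta(P',C)<(1-\eta)s\le\rho(z,P')$. □

Call $p$ *generic* for a polytope $Q$ if it lies in at most one facet hyperplane of $Q$. The other points are covered by finitely many flats of dimension $d-2$, so generic points form a dense open subset of $\partial C$.

**Lemma 4** *Let $Q\in\mathcal P(C)$, let $p\notin Q$ be generic for $Q$, and put $Q':=\operatorname{conv}(Q\cup\{p\})$. Let $z_1,\dots,z_M\in Q$ be distinct vertices of $Q'$. Suppose that, for each $j$, some affine function attains its minimum over $Q$ at $z_j$ and has a smaller value at $p$. Then*
$$|U(Q')\setminus U(Q)|\ge\log_2M-1 .$$

*Proof* The $j$th function is not minimal over $Q'$ at the vertex $z_j$, so it decreases along some edge leaving $z_j$. The other end of this edge is not in $Q$, so it is $p$. Thus at least $M$ edges meet at $p$. Each edge is the intersection of the facets containing it, so at least $\log_2M$ facets contain $p$.

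Each of these facets also contains a point of $Q$. If its normal belongs to $U(Q)$, its hyperplane is therefore a facet hyperplane of $Q$. This happens at most once. □

*Proof of Theorem 2* In each of two cases we specify a nonempty subclass of $\mathcal P(C)$. We show that, for every $M$, each of its members $P$ has an extension that ends in the subclass and whose last step satisfies Lemma 4. Concatenating such extensions for $M=1,2,\dots$ proves the theorem.

**Case 1: $C$ is strictly convex.**

*Step 1: choice of $x^*$.* We claim that there are $x^*\in\partial C$, unit vectors $u_i,v_i$, points $x_i,y_i\in C$ and numbers $t_i>0$ such that
$$\max\{D(u_i,x_i),D(v_i,x_i),D(v_i,y_i)\}<t_i,\qquad \frac{D(u_i,y_i)}{t_i}\to\infty,\qquad x_i\to x^*,\qquad u_i\to u^*.\tag{7}$$
The failure of (2) gives the first two conditions, and they force $t_i\to0$. Along a subsequence, $x_i$ tends to a boundary point $x^*$, and $u_i$ tends to a normal at $x^*$. If the unit normal at $x^*$ is unique, then (7) holds.

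Otherwise we replace the sequences. Let $\Gamma$ be the normal cone at $x^*$, which is closed and contains no line. Take $w\in\Gamma$ not parallel to $u^*$, and the largest $\kappa$ with $w-\kappa u^*\in\Gamma$. Normalize $w-\kappa u^*$ to obtain $v$. Then $v-u^*/i\notin\Gamma$, so some $y_i\in C$ satisfies
$$D(v,y_i)<D(u^*,y_i)/i=:t_i .$$
Now (7) holds with $u_i=u^*$, $v_i=v$ and $x_i=x^*$.

Increasing $t_i$ slightly, we may also assume that $t_i\ne D(v_i,x^*)$. Our subclass consists of the polytopes that miss $x^*$. Since $x^*$ is extreme, adding other points of $C$ preserves this condition.

*Step 2: choice of the $z_j$.* Fix $P$ in the subclass and $M$. Drop the index $i$, and put
$$s_j:=(2R/r)\,\eta^{\,j-M-2}\,t,\qquad j=1,\dots,M+1 .$$
Then $s_{j+1}=\eta s_j$ and $t\le\eta rs_j/(2R)$.

By strict convexity, the diameters of caps tend to zero uniformly with their depth. Hence $K(u,s_1)$ and $K(v,t)$, which contain $x$, shrink to $x^*$ as $i\to\infty$. Fix $i$ so large that both caps miss $P$, the pair $(u,s_1)$ is regular, $t\le r/2$, and $D(u,y)\ge2s_1$.

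Take $x'\in[x,o]$ and $y'\in[y,o]$ with $D(v,x')=D(v,y')=t$. In both convex combinations the weight of $o$ is at most $t/r$. Consequently
$$D(u,x')\le(1+R/r)t\le s_{M+1},\qquad D(u,y')\ge s_1 .$$
For $j=1,\dots,M$, the flat $\{D(v,\cdot)=t,\ D(u,\cdot)=s_{j+1}\}$ thus meets $[x',y']\subset C$. Its dimension is at least $d-2\ge1$, so it contains a point $z_j\in\partial C$. Note that $z_j\ne x^*$.

*Step 3: the extension.* For $j=1,\dots,M$, apply Lemma 3 with $s=s_j$ and then add $z_j$. After this is done for $j$, we have $D(u,\cdot)\ge s_{j+1}$ on the current polytope, as the next application requires. Apply Lemma 3 once more, with $s=s_{M+1}$, and call the result $Q$. The minimum of $D(v,\cdot)$ over $Q$ equals $t$ and is attained at every $z_j$.

The set $\{D(u,\cdot)<t,\ D(v,\cdot)<t\}$ is open, convex and unbounded, and it contains $x\in C$. It therefore contains a point $p\in\partial C\setminus\{x^*\}$ that is generic for $Q$. This point is admissible because $t\le\eta s_{M+1}$. The $z_j$ are extreme in $C$, so they remain vertices after $p$ is added. Lemma 4 applies with the function $D(v,\cdot)$.

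**Case 2: $C$ is not strictly convex.**

Here boundary points need not become vertices. We first insert collinear points and then bend them into a convex chain.

*Step 1: the subclass.* Let $F$ be a proper exposed face of $C$ of the largest dimension, so that $\dim F\ge1$. Let $x^*$ be an extreme point of $F$ and $y$ a relative interior point of $F$. A supporting hyperplane of $C$ through $y$ contains $F$. By the choice of $F$, it meets $C$ exactly in $F$.

The closed tangent cone $T$ of $C$ is the same at all relative interior points of $F$, and it contains the line spanned by $x^*-y$. Its section orthogonal to that line is a full-dimensional cone in a space of dimension $d-1\ge2$, and is not the whole space. So there is a unit vector $e\in\partial T$ orthogonal to $x^*-y$. Let $v$ be a unit outer normal to $T$ at $e$. Then $\langle v,e\rangle=0$ and $F=\{x\in C:D(v,x)=0\}$. Put
$$a(x):=\langle e,x-y\rangle,\qquad b(x):=D(v,x),\qquad L_\phi(x):=a(x)\sin\phi-b(x)\cos\phi .$$
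All these functions vanish on $[y,x^*]$.

For $x\in C$ with $(a(x),b(x))\neq(0,0)$, let $\phi(x)\in[0,\pi]$ be the polar angle of this pair. Then $L_\phi(x)$ has the sign of $\sin(\phi-\phi(x))$. Let $\phi^*>0$ be the supremum of the angles $\phi(x)$.

Call $x\in C$ *proper* if $x\notin F$ or $a(x)>0$. Every proper point has $\phi(x)<\phi^*$. Indeed, a proper point of $F$ has angle zero. If $x\notin F$ had angle $\phi^*$, then $\{L_{\phi^*}=0\}$ would be a supporting hyperplane through both $y$ and $x$, which is impossible.

Our subclass consists of the polytopes in $\mathcal P(C)$ with proper vertices. They miss $x^*$, which is extreme and not proper. Fix $P$ in the subclass and $M$.

*Step 2: inserting points of the open segment $(y,x^*)$.* Let the current polytope $Q$ miss $x^*$. Take an open ball $W\subset B(\varepsilon,x^*)$ centred at $x^*$ and disjoint from $Q$, and put $Q_1:=\operatorname{conv}(C\setminus W)\supset Q$. For this step, place the origin at $x^*$.

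Being extreme, $x^*$ belongs neither to $Q_1$ nor to the compact convex set $(C+\eta Q_1)/(1+\eta)$. Separation gives a vector $w$ with
$$0\le g(w,C)<\eta\beta,\qquad\text{where }\beta:=-g(w,Q_1).$$
For small $\kappa>0$, put $\tilde u:=u^*+\kappa w$, $u:=\tilde u/|\tilde u|$ and $s:=\kappa\beta/|\tilde u|$. Since $g(u^*,C)=0$, we have $0\le g(\tilde u,C)<\eta\kappa\beta$ and $g(\tilde u,Q_1)\le-\kappa\beta$. Therefore
$$D(u,x^*)<\eta s,\qquad D(u,\cdot)\ge s\ \text{ on }Q_1 .$$
In particular, $(u,s)$ is regular when $\kappa$ is small enough.

Lemma 3, with the vector $v$ and a small $t$, extends $Q$ by points outside $F$. After this we may add a point of $(y,x^*)$ sufficiently close to $x^*$. Starting from $P$ and repeating this $M$ times, we insert distinct points $z_1,\dots,z_M\in(y,x^*)$.

*Step 3: choice of $p$.* Let $\psi\in(0,\phi^*)$ be the largest angle among the vertices of $P$ and the proper points added so far. Continue to add admissible points outside $F$. This is always possible: the current polytope differs from $C$, and by (E) its farthest point in $\{x\in C:b(x)\ge t\}$ can be taken on $\partial C$ and is admissible for small $t>0$.

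The resulting polytopes converge to $C$. If all added points had angle at most $\psi$, then $L_\psi$ would be nonnegative on $C$, contrary to $\psi<\phi^*$. Stop at the first added point $p$ with $\phi(p)>\psi$, and choose
$$\psi<\phi_1<\phi(p)<\phi_2<\pi .$$
Both $L_{\phi_1}$ and $L_{\phi_2}$ are positive at the vertices of $P$ and at all points added before $p$, except the $z_j$. Moreover,
$$L_{\phi_1}(p)<0<L_{\phi_2}(p).\tag{8}$$

*Step 4: bending.* Let $\ell(x):=\langle x^*-y,x\rangle$, so that the numbers $\ell_j:=\ell(z_j)$ are distinct. For $\sigma>0$, let $z_j(\sigma)$ be the point of $C$ nearest to $z_j+\sigma(1+\ell_j^2)e$. The latter point lies in the supporting hyperplane $\{b=0\}$, so $z_j(\sigma)\in\partial C$. Since $e\in T$,
$$z_j(\sigma)=z_j+\sigma(1+\ell_j^2)e+o(\sigma).$$
For small $\sigma$ these points are proper, and replacing each $z_j$ by $z_j(\sigma)$ keeps all steps admissible. Let $Q$ now denote the polytope that precedes the insertion of $p$.

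For $\phi\in\{\phi_1,\phi_2\}$, consider the affine function $G_{j,\phi}:=L_\phi-2\sigma\ell_j(\sin\phi)\,\ell$. We have
$$G_{j,\phi}(z_k(\sigma))=\sigma\sin\phi\,\bigl(1-\ell_j^2+(\ell_k-\ell_j)^2\bigr)+o(\sigma).$$
At the other points generating $Q$, its values tend to positive limits as $\sigma\to0$. So, for small $\sigma$, the point $z_j(\sigma)$ is its unique minimizer over $Q$.

By (8), $G_{j,\phi_2}$ has a larger value at $p$, so $z_j(\sigma)$ remains a vertex after $p$ is added. Also by (8), $G_{j,\phi_1}$ has a smaller value at $p$. Finally, displace $p$ slightly along $\partial C\setminus F$ to make it generic for $Q$. Lemma 4 applies, and the new polytope has proper vertices. □

### 3.4 Applications to ER

Let $S(n):=|U(P^0)\cup\dots\cup U(P^n)|$. For ER with stored values, this is the number of support function calculations. The next theorem compares it with the best approximation of the given body.

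**Theorem 3** *Let $C$ have the engulfing property with constant $\theta$, and let $\{P^n\}$ be an $H(\gamma,C)$-sequence, for instance one generated by ER. With $N$ as in Theorem 1,*
$$m^f(P^n)\le S(n)\le m^f(P^0)+N^{d-1}n .$$
*On the other hand, for $A\ge1$, every $d$-dimensional polytope $Q$ with $\delta(Q,C)\le A\delta_n$ satisfies*
$$\min\{m^t(Q),m^f(Q)\}\ge(1+3A\theta^2/\gamma)^{-d}\,n .$$

*Proof* The first statement follows from Theorem 1. For the second, put $\epsilon:=A\delta_n$. For each $p\in\{p_0,\dots,p_{n-1}\}$, choose a unit outer normal $u_p$ to $C$ at $p$.

Assign to $p$ a vertex $q$ of $Q$ that maximizes $\langle u_p,\cdot\rangle$. The point of $C$ nearest to $q$ lies in $K(u_p,2\epsilon)$. By (1), all points assigned to $q$ lie in a single cap of depth $2\theta\epsilon$.

Next, $p+2\epsilon u_p\notin Q$. Assign to $p$ a facet of $Q$ whose inequality this point violates, and let $w$ be its unit normal. Then $\langle w,p\rangle+2\epsilon>g(w,Q)\ge g(w,C)-\epsilon$. So all points assigned to this facet lie in $K(w,3\epsilon)$.

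By Lemma 1, each vertex and each facet receives at most $(1+3A\theta^2/\gamma)^d$ points. □

Every convex body can be approximated within $\epsilon$ by a polytope with $O(\epsilon^{-(d-1)/2})$ facets, see Dudley (1974). Theorem 3 therefore gives
$$\limsup_{n\to\infty}\delta_n\,S(n)^{2/(d-1)}<\infty$$
for every body with the engulfing property. For $\mathcal C^2$, the curvatures can also be removed from the bound on the new facets.

**Corollary 2** *If $C\in\mathcal C^2$, then every $H(\gamma,C)$-sequence satisfies*
$$\limsup_{n\to\infty}\nu(n)\le\bigl(1+(1+100/\gamma)^d\bigr)^{d-1}.$$

*Proof* By (E), it suffices to test (2) on boundary points. Let $a,x\in\partial C$ be close to $c\in\partial C$, and let $u_a$ be the normal at $a$. Taylor's formula gives $D(u_a,x)=(1+o(1))|x-a|_c^2$, uniformly as the points approach each other. Here $|\cdot|_c^2$ is half the second fundamental form at $c$, applied to the tangential projection.

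The triangle inequality now gives (1) with $\theta=10>3^2$ for all $t$ up to some $t_0>0$. Restart the sequence at an index $n_0$ with $10\delta_{n_0}\le t_0$. The proof of Theorem 1 then uses (1) only for $t\le t_0$. For large $n$, a cap of depth $10\delta_n$ contains at most one vertex of $P^{n_0}$, so $m^t(P^0)$ can be replaced by 1 in the definition of $N$. □

We finish with examples that show the extent of the class.

**Smooth bodies.** A body with $C^\infty$ boundary belongs to the class exactly when no tangent line has contact of infinite order. In particular, all bodies with real-analytic boundary belong to it. Bruna et al. (1988) proved that finite order of contact implies (1) for the surface caps $K(u,t)\cap\partial C$, which suffices by (E).

Conversely, a body in the class is strictly convex, by Case 2 and Theorem 1. Let $\chi(\xi)>0$ be the height of the boundary above the tangent plane at $y$, at distance $\xi$ along a tangent line. Apply (2) with $x$ the corresponding boundary point and $u,v$ the normals at $x,y$. For small $\xi$ this gives $\xi\chi'(\xi)\le(1+2\theta)\chi(\xi)$, whence $\chi(\xi)\ge c\,\xi^{1+2\theta}$ for some $c>0$.

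**The $\ell_p$-balls, $1<p<\infty$.** Put $\Psi(\xi):=|\xi|^{p/2}\operatorname{sign}\xi$. The expression $|\xi|^p-|\alpha|^p-p|\alpha|^{p-1}\operatorname{sign}(\alpha)(\xi-\alpha)$ is comparable to $(\Psi(\xi)-\Psi(\alpha))^2$. Indeed, both are homogeneous of degree $p$, are positive for $\xi\ne\alpha$, and vanish to exactly second order at $\xi=\alpha\ne0$. Summing over the coordinates gives $D(u_a,x)\asymp\sum_k(\Psi(x_k)-\Psi(a_k))^2$ for boundary points $a,x$. Then (2) follows from the triangle inequality.

**Feasible criterion sets.** Let the decision set $X$ be a convex body with the engulfing property, and let $Y=f(X)$ for a linear map $f$ onto $\mathbf R^d$. Then
$$D_Y(u,f(x))=|f^{\mathsf T}u|\;D_X\bigl(f^{\mathsf T}u/|f^{\mathsf T}u|,\,x\bigr).$$
The factor $|f^{\mathsf T}u|$ is bounded above and away from zero, so $Y$ also has the engulfing property.

## 4 Conclusions

In dimension $d\ge3$, all Hausdorff methods, or equivalently all relaxed runs of ER, create a bounded number of new facets per iteration exactly on the bodies with Gromov hyperbolic Hilbert metric. On these bodies ER is optimal up to a constant factor for the individual body, without any assumption on curvature.

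The class contains no body with a segment on its boundary. This matters for the Edgeworth–Pareto hull, whose boundary contains rays even when the feasible criterion set is a ball. A compact truncation that retains a segment of such a ray falls under Theorem 2.

Theorem 2 concerns the number of new facets, not the net increment. It is also a statement about the class of Hausdorff methods, and does not say that exact ER is expensive on every body outside the class. On a polytope, for example, ER terminates if it always selects vertices. Whether Theorem 2 remains true for $1/2\le\gamma<1$ is left open.
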